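# Weighted average policies for adversarial bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The implicitly normalized forecaster removed the factor $\sqrt{\log K}$ from the regret of the $K$-armed bandit. It did so by departing from the weighted average forecaster, which draws each arm with probability proportional to a function of its estimated regret. We ask whether this departure was necessary, working with importance-weighted loss estimates and no forced exploration. When $K$ and then the horizon $n$ are large, every positive nondecreasing weight function suffers regret at least $(1-o(1))\sqrt{nK\log K}$ against some adaptive adversary. We give weights attaining this bound, which improves the guarantee of exponential weights by a factor $\sqrt2$. The logarithm disappears, however, once a deterministic linear drift is subtracted from the estimated regrets: inverse-square weights then have regret at most $5\sqrt{nK}$ for all $n\ge K$.

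## 1 Introduction

In the adversarial bandit problem, an agent faces $K\ge2$ arms for $n\ge K$ rounds. At round $t$, the agent selects a distribution $p_t$ on the arms, and the environment selects losses $\ell_{i,t}\in[0,1]$. The agent then draws $I_t\sim p_t$ and observes $\ell_{I_t,t}$ only. As in Audibert and Bubeck (2009), the environment is adaptive: the losses may depend on $I_1,\dots,I_{t-1}$. The regret is
$$R_n=\max_i\ \mathbb E\sum_{t=1}^n(\ell_{I_t,t}-\ell_{i,t}),$$
and $\sup R_n$ denotes its supremum over all such environments. The agent can estimate its regret against arm $i$ by
$$r_{i,t}=\sum_{s=1}^t\Big(\ell_{I_s,s}-\frac{\ell_{i,s}}{p_{i,s}}\mathbb 1_{I_s=i}\Big).\tag{1}$$
This estimate is unbiased, so $R_n=\max_i\mathbb E\,r_{i,n}$.

The classical way to turn regrets into probabilities is the weighted average forecaster of Fig. 1 (Hart and Mas-Colell, 2001; Cesa-Bianchi and Lugosi, 2006, Section 2.1). The choice $w(x)=e^{\eta x}$ gives the loss version of EXP3.

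> **WAF (Weighted Average Forecaster).**
> Parameter: a nondecreasing function $w:\mathbb R\to(0,\infty)$, which may depend on $n$ and $K$.
> At each round $t=1,2,\dots$,
> (1) draw $I_t$ with probabilities $p_{i,t}=w(r_{i,t-1})\big/\sum_jw(r_{j,t-1})$;
> (2) update the estimated regrets (1).

*Figure 1: The classical family of policies.*

The implicitly normalized forecaster (INF) of Audibert and Bubeck (2009) does not divide by the sum of the weights. It subtracts from all estimates a common number, found by solving an equation, that makes the weights sum to one. We recall the known bounds.

**Theorem 1** *Every policy has $\sup R_n\ge\frac1{20}\sqrt{nK}$ (Auer et al., 1995). Suitably tuned exponential weights have $\sup R_n\le\sqrt{2nK\log K}$ (Bubeck and Cesa-Bianchi, 2012, Theorem 3.1). With the same loss estimates, suitably tuned INF has $\sup R_n\le2\sqrt{2nK}$ (Audibert et al., 2011).*

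Zimmert and Lattimore (2019) lowered the last bound to $\sqrt{2nK}+48K$ by shifting the estimates.

Audibert and Bubeck remark that INF resembles the weighted average forecaster, and Audibert (2010) notes that the two families are different and both contain exponential weights. Passing from EXP3 to INF thus changes both the weights and the normalization. Would a change of weights have been enough?

To our knowledge, this question has not been studied. Other policies reach the rate $\sqrt{nK}$ without solving an equation, by perturbing the leader (Honda et al., 2023) or, up to an additive $K\log n$, by linearized updates with biased losses (Zimmert and Marinov, 2024). They are not weighted average forecasters. Lower bounds for particular families are known for multiplicative weights under full information (Gravin et al., 2016) and for exponential weights in combinatorial games (Audibert et al., 2014). Here the weight function itself is arbitrary.

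**Outline and contributions.** Section 2 shows that a change of weights is not enough. For large $K$ and then large $n$, the best worst-case regret in the family of Fig. 1 is $(1+o(1))\sqrt{nK\log K}$.

Section 3 shows that implicit normalization is nevertheless not needed. A weighted average forecaster applied to $r_{i,t}-\rho t$, for a constant $\rho$, attains the rate $\sqrt{nK}$.

## 2 The classical forecaster: $\sqrt{nK\log K}$ regret

Let $\varphi$ be a primitive of $w$, and define the potential $\Phi(r)=\sum_i\varphi(r_i)$. The function $\varphi$ is convex and strictly increasing. We use the following standard facts.

**Lemma 2** *Consider one round, with probabilities $p_i>0$, in which the estimated regrets move from $r$ to $r+\Delta$. Then $\Delta_i\le1$ and, conditionally on the past,*
$$\sum_ip_i\Delta_i=0,\qquad|\mathbb E\Delta_i|\le1,\qquad\mathbb E\Delta_i^2\le\frac1{p_i}-1.\tag{2}$$
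*For WAF, the potential never decreases, and*
$$\Phi(r+\Delta)-\Phi(r)=\sum_i\big[\varphi(r_i+\Delta_i)-\varphi(r_i)-w(r_i)\Delta_i\big].\tag{3}$$

**Proof:** We have $\Delta_i=\ell_I$ if $I\ne i$, and $\Delta_i=-\ell_i(1/p_i-1)$ if $I=i$. This gives (2). For WAF, the first identity in (2) reads $\sum_iw(r_i)\Delta_i=0$, which gives (3). Each bracket is nonnegative by convexity. ∎

Our main result requires no smoothness or growth condition on $w$.

**Theorem 3** *For every $\delta>0$ there is $K_0$ such that, for each $K\ge K_0$ and all $n\ge n_0(K,\delta)$, WAF with any nondecreasing $w:\mathbb R\to(0,\infty)$ satisfies*
$$\sup R_n\ge(1-\delta)\sqrt{nK\log K}.$$

**Proof:** We describe the idea for smooth $w$. When all losses equal $1$, no arm is better than another. Yet by (3), the potential grows at a rate of about
$$\frac12\Big(\sum_iw(r_i)\Big)\Big(\sum_i\frac{w'(r_i)}{w(r_i)}\Big).\tag{4}$$
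An adaptive adversary can move $r$ almost freely along a level set of $\Phi$, and so can keep both factors large. It stores half of the potential in a few leading arms, placed where $\varphi'/\varphi$ is large, and spreads the other arms below them. At the end, it transfers the potential to a single arm.

If $\log\varphi$ has slope $\eta$ where the leaders sit, these two phases yield regret about $nK\eta/4+(\log K)/\eta\ge\sqrt{nK\log K}$. A rearrangement inequality shows that varying the slope does not help. Places where $w$ jumps or grows very fast need a separate argument. The full proof is in Appendix A. ∎

The plan of a neutral phase followed by a phase favouring one arm also appears in Gravin et al. (2016).

The constant in Theorem 3 cannot be improved. For $K\ge3$, put
$$\eta=2\sqrt{\frac{\log K}{nK}},\qquad A=\Big(1+\frac2{\log K}\Big)e^{2\eta}\,\frac{nK\eta}4.$$

**Theorem 4** *Let $\varphi:\mathbb R\to(0,\infty)$ be the inverse of $v\mapsto A-\frac1v+\frac1\eta\log(Av)$. For all $n\ge K\ge3$, WAF with $w=\varphi'$ satisfies*
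$$\sup R_n\le(1+\varepsilon_K)\sqrt{nK\log K},$$
*where $\varepsilon_K$ depends only on $K$ and tends to $0$.*

**Proof:** The weights are inverse-square for small regrets and exponential for large ones. With this shape, the two factors in (4) cannot both be close to their maxima. See Appendix B. ∎

The map defining $\varphi$ is the mirror map of a sum of the entropy and the logarithmic barrier, a regularizer used for other purposes by Bubeck et al. (2018).

**Remark 1** Centering the estimates at a constant does not remove the logarithm. Suppose that the rewards $g=1-\ell$ are estimated by $b+(g_{i,t}-b)\mathbb 1_{I_t=i}/p_{i,t}$, with $b\in(0,1]$. Restricting the rewards to $[0,b]$ and rescaling $w$ gives Theorem 3 with an extra factor $b$. The theorem does not cover $b=0$ with forced exploration, which is the form used by Audibert and Bubeck (2009). Its adversary is adaptive, and we leave the oblivious case open.

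## 3 The forecaster with a drift: $\sqrt{nK}$ regret

The adversary of Section 2 profits from the first factor in (4), the total weight, which it can inflate. Subtracting $\rho$ from every estimated regret at each round lowers the potential by about $\rho$ times this same factor. It then suffices to control the second factor. For inverse-square weights, that factor is twice the potential. This leads to the policy of Fig. 2.

> **WAF with a drift.**
> Parameters: $B>0$ and $\rho>0$.
> At each round $t=1,2,\dots$,
> (1) draw $I_t$ with probabilities $p_{i,t}\propto\max\big(B+\rho(t-1)-r_{i,t-1},\,1\big)^{-2}$;
> (2) update the estimated regrets (1).

*Figure 2: The proposed policy.*

**Theorem 5** *For all $n\ge K\ge2$, the policy of Fig. 2 with $B=2\sqrt{nK}$ and $\rho=2\sqrt{K/n}$ satisfies*
$$\sup R_n\le5\sqrt{nK}.$$
*With $B=\sqrt{nK}$ and $\rho=\big(1+3(K/n)^{1/6}\big)\sqrt{K/n}$, it satisfies $\sup R_n\le(2+o(1))\sqrt{nK}$ as $n/K\to\infty$.*

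**Proof:** The potential $\sum_i(B+\rho t-r_{i,t})^{-1}$ has negative drift as long as it stays somewhat below $\rho$. With high probability it remains there, and no estimated regret reaches $B+\rho n$. See Appendix C. ∎

This potential, with its linearly moving barrier, is borrowed from the work of Batson et al. (2012) on spectral sparsification. Allen-Zhu et al. (2015) related their method to mirror descent with the square-root regularizer, which also underlies INF.

**Remark 2** The drift amounts to adding the same constant to every loss estimate. This has no effect on exponential weights or on INF. Theorems 3 and 5 show that it changes the best rate available to weighted average forecasters.

Table 1 gathers the bounds. All the policies in it use the same loss estimates.

| Policy | $\sup R_n$ | Range |
|---|---|---|
| Exponential weights | $\le\sqrt{2nK\log K}$ | $n\ge K$ |
| WAF, any $w$ | $\ge(1-o(1))\sqrt{nK\log K}$ | $K\to\infty$, $n$ large given $K$ |
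| WAF of Theorem 4 | $\le(1+o(1))\sqrt{nK\log K}$ | $K\to\infty$, $n\ge K$ |
| INF | $\le2\sqrt{2nK}$ | $n\ge K$ |
| WAF with a drift | $\le5\sqrt{nK}$ | $n\ge K$ |
| WAF with a drift | $\le(2+o(1))\sqrt{nK}$ | $n/K\to\infty$ |

*Table 1: Worst-case regret against adaptive adversaries.*

## A Proof of Theorem 3

The three appendices use the following inequality. For a random variable $X\in[0,b]$ and a real $\lambda$,
$$\mathbb Ee^{\lambda X}\le\exp\big(\mathbb EX\,(e^{\lambda b}-1)/b\big).\tag{5}$$
It gives the usual Chernoff bounds for a sum $S$ of $Q$ adapted variables in $[0,b]$, with $\delta\in(0,1]$:

- if the conditional means are at most $\mu$, then $\mathbb P(S\ge(1+\delta)Q\mu)\le e^{-\delta^2Q\mu/(3b)}$;
- if they are at least $\mu$, then $\mathbb P(S\le(1-\delta)Q\mu)\le e^{-\delta^2Q\mu/(2b)}$.

Fix a small $\varepsilon>0$, take $K$ large in terms of $\varepsilon$, and let $n\to\infty$. Put
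$$T=(1-\sqrt\varepsilon)\sqrt{nK\log K},\qquad D=T/\varepsilon^2.$$
We also use a length $d$ and a number $A>2$, unrelated to the $A$ of Theorem 4. The ratio $d/T\in(0,1/4)$ and $A$ will be chosen in terms of $\varepsilon$ and $K$ only.

The notation $O(\varepsilon)$ hides absolute constants. The letter $C_K$ denotes constants depending only on $K$, while $c,C>0$ may also depend on $\varepsilon$, $d/T$ and $A$. All estimates are uniform in $w$.

Take $\varphi(x)=\int_{-D}^xw$. Since $w$ is nondecreasing,
$$w(x)\ge\frac{\varphi(x)}{2D}\qquad\text{for }-D<x\le T.\tag{6}$$
The *state* is the vector $r$ of estimated regrets, which the adversary can compute. Its *level* $L$ is defined by $K\varphi(L)=\Phi(r)$. The level starts at $0$, never decreases, and lies between the mean and the maximum of the $r_i$. A state is *flat* if its coordinates are equal. We write $\operatorname{sp}(r)=\max_ir_i-\min_ir_i$.

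To *charge* arm $i$ by $\sigma\in(0,1]$, the adversary gives it loss $\sigma$, and gives the other arms loss $0$, until arm $i$ is drawn. The state does not move during the wait. Then $r_i$ drops by $\sigma(1/p_i-1)$ and every other coordinate rises by $\sigma$. A charge thus has a deterministic outcome. Its *cost* is its expected duration $1/p_i$.

We first establish three lemmas.

**Lemma 6 (Steering)** *If $\Phi(x)\le\Phi(r)$, at most $K(1+\operatorname{sp}(r-x))$ charges lead from $r$ to a state $x+\zeta\mathbf 1$ with $\zeta\ge0$. A charged arm maximizes $r_i-x_i$, satisfies $r_i>x_i$, and drops by at most $1$. Arms that initially minimize $r_i-x_i$ are never charged.*

**Proof:** Let $e=r-x$. While $e$ is not constant, charge a maximizer $i$ of $e$ by $p_i\min(1,e_i-\min e)$. This lowers $e_i-\min e$ by $\min(1,e_i-\min e)$ and leaves every other $e_j-\min e$ unchanged. The inequality $\Phi(r)\ge\Phi(x)$ persists. It implies $e_i>0$ at each charge, and $\zeta\ge0$ at the end. ∎

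We use the lemma in two ways.

- With $x=0$, it *flattens* any state. Only highest arms are charged, so $p_i\ge1/K$ and the cost is at most $K^2(1+\operatorname{sp}(r))$.
- From a flat state, the arms with the largest $x_i$ are never charged. They remain equal and highest, and $\operatorname{sp}(r)\le\operatorname{sp}(x)$ throughout.

The next lemma raises the level by moving arm 1 back and forth across a place where $w$ is steep.

**Lemma 7 (Pumping)** *Let the state be flat at level $L$, and put $s=1/(64K)$. Let $z\le L$, $z\le a\le y$, $\rho,\theta>0$, $\Lambda\ge2$ and $J=K\Lambda s$. Assume that:*

*(i) $w(y)\le\Lambda w(z)$ and $w(y)\le2w(a)$;*

*(ii) $(K-1)\varphi(z+J)+\varphi(a)\le K\varphi(L)$;*

*(iii) $y\ge L+\rho$, $a\ge L-\rho$ and $J\le\rho/4$;*

*(iv) either $w(a+s/2)\ge(1+\theta)w(a)$, or $\Lambda=2$ and $w(a-s/2)\le(1-\theta)w(a)$.*

*Then charges of total cost at most*
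$$C_K\Lambda\Big(1+y-z+\frac{\rho\,w(L+\rho)}{\theta\,w(a)}\Big)$$
*lead to a flat state of level at least $L+\rho/2$. Throughout, $r_1\ge\min(L-2\rho,-1)$.*

**Proof:** Call arms $2,\dots,K$ *ordinary*. Repeat the following until the level reaches $L+\rho/2$.

- If $r_1>a$, charge arm 1 by $s$, or by a smaller amount if this brings $r_1$ to $a$.
- If $r_1<a$, charge a highest ordinary arm by $\min(s,a-r_1)$.
- If $r_1=a$, perform a *kick*. Charge by $s$ a highest ordinary arm under the first alternative of (iv), and arm 1 under the second.

We claim that before each charge, the ordinary arms lie in $[z,y]$ and within $J$ of each other, and that $r_1\ge\min(L,a-J)$. We argue by induction.

An ordinary arm is charged only when $r_1\le a$. By (i), its probability is at least $1/(K\Lambda)$, so it drops by at most $J$ relative to the others. By (ii) and $\Phi(r)\ge K\varphi(L)$, it was at least $z+J$, so it stays above $z$. Arm 1 is charged only when $r_1\ge a$. Its probability is then at least $1/(2K)$, and it drops by at most $2Ks\le J$. Finally, if an ordinary arm exceeds $y$, then by (iii) the mean of $r$ is at least $L+\rho(1-2/K)-J\ge L+\rho/2$, and the procedure has stopped. This proves the claim.

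Under the first alternative, a kick moves $r_1$ from $a$ to $a+s$. Under the second, $p_1\le1/2$ and the kick moves $r_1$ to $a-s$ or below. In both cases, (3) shows that $\Phi$ gains at least $\theta s\,w(a)/2$. The number of kicks therefore satisfies
$$N_1\le1+\frac{K\rho\,w(L+\rho)}{\theta s\,w(a)}.$$
The number of charges of ordinary arms satisfies $N_2\le1+(y-z)/s+2KN_1$, and each costs at most $K\Lambda$.

Each charge of arm 1 costs at most $2K$, and at most $N_1+1$ of them have an amount below $s$. Each of the others raises $r_2+\dots+r_K$ by $(K-1)s$, whereas a charge of an ordinary arm lowers this sum by at most $J$. By the claim, there are at most $1+(y-z)/s+2\Lambda N_2$ of these. Adding the costs, together with that of a final flattening, proves the lemma. ∎

**Lemma 8** *Let $0\le k_1<k_2$ be integers, and let $\lambda_0,\dots,\lambda_{U+k_2}\ge0$ have sum at most $T$. Put $\mu_k=\min\{\lambda_j:k+k_1\le j\le k+k_2\}$. Then*
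$$\sum_{k=0}^U\lambda_k\mu_k\le\frac{T^2}{4(k_2-k_1)}.$$

**Proof:** Let $\mu=\mu_{k^*}$ be the largest $\mu_k$. We have $\lambda_k\mu_k\le\mu\big((\lambda_k-\mu)_++\mu_k\big)$. Bound $\mu_k$ by $\min(\lambda_{k+k_1},\mu)$ for $k<k^*$, and by $\min(\lambda_{k+k_2},\mu)$ for $k\ge k^*$. The indices used are distinct. They omit the $k_2-k_1$ indices in $[k^*+k_1,k^*+k_2)$, for which $\lambda_j\ge\mu$. Hence
$$\sum_k\lambda_k\mu_k\le\mu\Big(\sum_j(\lambda_j-\mu)_++\sum_j\min(\lambda_j,\mu)-(k_2-k_1)\mu\Big)\le\mu\big(T-(k_2-k_1)\mu\big),$$
and we maximize over $\mu$. ∎

We now define the adversary on an unlimited horizon; the game consists of its first $n$ rounds. It works in *stages*, each starting and ending at a flat state. The stages stop when $\varphi(T)\le K\varphi(L)/2$. Until then, define $L^+\in(L,T)$ by $\varphi(L^+)=K\varphi(L)/2$. A stage has one of three types:

- **Type 1:** $w(L+d)>2w(L-d)$.
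- **Type 2:** $w(L+d)\le2w(L-d)$ and $w(L^+)>Aw(L)$.
- **Type 3:** $w(L+d)\le2w(L-d)$ and $w(L^+)\le Aw(L)$.

For types 2 and 3, we have
$$\varphi(L)\ge d\,w(L-d)\ge d\,w(L)/2.\tag{7}$$

**First step: Stages of type 1.**

Suppose first that $w(L+\frac18)>2w(L-\frac18)$. Charge arm 1 by $1$, and then flatten. The charge leads to $(L-K+1,L+1,\dots,L+1)$, and
$$\varphi(L+\tfrac18)-\varphi(L-K+1)\le\Big(\frac14+\frac{K-1}2\Big)w(L+\tfrac18)\le(K-1)\big(\varphi(L+1)-\varphi(L+\tfrac18)\big).$$
So the level gains at least $1/8$, at cost $C_K$.

Otherwise, let $\rho\in[1/8,d)$ be the largest multiple of $s/2$ with $w(L+\rho)\le2w(L-\rho)$. Put $z=L-\rho$, $y=L+\rho$ and $\Lambda=2$, so that $J=1/32$. Conditions (i) and (iii) hold for every $a\in[z,y]$. So does (ii), because $\varphi(L)-\varphi(z+J)\ge\frac34\rho w(z)$ and $\varphi(a)-\varphi(L)\le2\rho w(z)$.

The function $w$ more than doubles over $[z-s/2,y+s/2]$, which consists of $q=4\rho/s+2$ steps of length $s/2$. Over one of these steps, it grows by a factor of at least $2^{1/q}$. Let $a$ be the left end of this step, or $a=z$ if it is the first step. Then (iv) holds with $\theta=1-2^{-1/q}$. By Lemma 7, the level gains at least $\rho/2$ at cost $C_K\rho^2$.

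In both cases, the cost is at most $C_Kd$ times the guaranteed gain. These gains add up to at most $2T$. We choose $d/T$ so small that all stages of type 1 together cost at most $\varepsilon^2n$.

**Second step: Stages of type 2.**

Follow the points $L+d+js/2$, for $j=0,1,\dots$, until $w$ first exceeds $Aw(L)$. This takes at most $4T/s$ steps, and $w(L+d)\le2w(L)$. So there is $a\in[L+d,L^+)$ with
$$w(a)\le Aw(L),\qquad w(a+s/2)\ge(1+\theta)w(a),\qquad\theta=\frac{s\log(A/2)}{4T}.$$
Put $y=a$ and $\rho=d$, define $z$ by $\varphi(z)=\varphi(L)/4$, and set
$$\Lambda=\frac{16D\,w(a)}{d\,w(L)}\in[2,C].$$

By (6) and (7), $w(z)\ge d\,w(L)/(16D)$, which gives (i). Since $J\le C$, we have $J\le d/8$ for large $n$, which gives (iii). By (7), $L-z\ge3d/8$, and hence $\varphi(z+J)\le\varphi(L)/4+Jw(L)\le\varphi(L)/2$. Together with $\varphi(a)\le K\varphi(L)/2$, this gives (ii).

By Lemma 7, the level gains at least $d/2$ at cost $O(\sqrt n)+C_KDT/\log(A/2)$. There are at most $3T/d$ such stages. We choose $A$ so large that together they cost at most $\varepsilon^2n$ for large $n$.

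**Third step: A target state for stages of type 3.**

Define $b_k$ by $\varphi(b_k)=(1+\varepsilon)^k\varphi(0)$, and put $\lambda_k=b_{k+1}-b_k$. Define $\mu_k$ as in Lemma 8, with
$$k_1=\Big\lceil\frac{\log(1/\varepsilon)}{\log(1+\varepsilon)}\Big\rceil,\qquad k_2=\Big\lfloor\frac{\log(\varepsilon K)}{\log(1+\varepsilon)}\Big\rfloor.$$
Consider a stage of type 3 starting at a level in $[b_k,b_{k+1})$. Its goal is to reach level $b_{k+1}$. Multiplying $w$ by a constant, we may assume that $\varphi(b_k)=1$, so the goal is $\Phi\ge(1+\varepsilon)K$. By (7),
$$w(x)\le C/\sqrt n\qquad\text{whenever }\varphi(x)\le K/2.\tag{8}$$
Since $\varphi(b_{k+k_2+3})\le K/2$, we get $b_{k+k_2+3}<T$ and $c\sqrt n\le\lambda_j\le T$ for $k\le j\le k+k_2+2$.

*The floor.* Let $z=\inf\{x\ge-D:w(x)\ge\varepsilon/(2D)\}$. By (6), $z\le b_k$. Moreover $0\le\varphi(z)\le\varepsilon$, and $w\ge\varepsilon/(2D)$ on $(z,\infty)$.

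Write $w_-$ for the left limit of $w$. Then $w_-(z)\le1/D$; when $z=-D$, this follows from $Dw(-D)\le\varphi(0)\le1$. Since $1/D\le\varepsilon^2/\lambda_k$ and $w_-(b_{k+1})\ge\varepsilon/\lambda_k$,
$$w_-(b_{k+1})-w_-(z)\ge(1-\varepsilon)\varepsilon/\lambda_k.\tag{9}$$

*The low arms.* Call the last $N=\lfloor(1-\varepsilon)K\rfloor$ arms *low*. Cut $[z,b_{k+1}]$ into $N$ intervals, one for each low arm, over each of which $\varphi$ increases by the same amount $f\in[1/N,(1+\varepsilon)/N]$. By (8), their lengths are of order $\sqrt n$.

Fix a low arm $i$, and let $\delta_i$ be the increase of $w_-$ over its interval. Cut the interval into $\lceil n^{1/20}\rceil$ equal pieces $[u,u+h]$, so that $h$ is of order $n^{9/20}$. The sum of $h\,w(u+2h)$ over the pieces is at most $f+2hC/\sqrt n=(1+o(1))f$. Hence some piece satisfies
$$\frac{w_-(u+h)-w_-(u)}{h\,w(u+2h)}\ge(1-o(1))\frac{\delta_i}f.$$

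Put $\iota=n^{2/5}$ and $\hat w_i=w(u+2h)$. Let $g$ be the affine function with $g(u-\iota)=w_-(u)$ and $g(u+h+\iota)=w_-(u+h)$, and let $\kappa_i\ge0$ be its slope. We have $w\le g$ on $[u-\iota,u)$ and $w\ge g$ on $[u+h,u+h+\iota]$. So a primitive of $w-g$ attains its minimum over $[u-\iota,u+h+\iota]$ at some point $x_i\in[u,u+h]$. With $\nu_i=g(x_i)\ge0$, this gives
$$\varphi(x_i+v)\ge\varphi(x_i)+\nu_iv+\kappa_iv^2/2\qquad\text{for }|v|\le\iota.$$
Let $H$ be the convex $C^1$ function equal to $v^2/2$ for $|v|\le\iota/2$ and affine on either side. By convexity of $\varphi$,
$$\varphi(x_i+v)\ge\varphi(x_i)+\nu_iv+\kappa_iH(v)\qquad\text{for all }v\in\mathbb R.\tag{10}$$
Since $\iota=o(h)$, inequality (9) gives
$$\sum_{i\text{ low}}\frac{\kappa_i}{\hat w_i}\ge(1-O(\varepsilon))\frac{\varepsilon K}{\lambda_k}.\tag{11}$$
The points $x_i$ lie one in each interval, so $\sum_{i\text{ low}}\varphi(x_i)=(\frac12+O(\varepsilon))K$.

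*The leaders.* Let $j\in[k+k_1,k+k_2]$ satisfy $\lambda_j=\mu_k$, and put $y=b_{j+2}$. Then $1/\varepsilon\le\varphi(y)\le(1+\varepsilon)^2\varepsilon K$.

Let $\Phi\in[K,(1+\varepsilon)K)$ be the current potential. We place the remaining $K-N\ge\varepsilon K$ arms so that $\Phi(x)=\Phi$. They must carry a potential of $(\frac12+O(\varepsilon))K$, which lies between $(K-N)\varphi(z)$ and $(K-N)\varphi(y)$. So we can put arms $1,\dots,M$, the *leaders*, at $y$, at most one arm in $(z,y)$, and the rest at $z$. For these $K-N$ arms, (10) holds with $\nu_i=w(x_i)$ and $\kappa_i=0$.

We have $M\varphi(y)\ge(\frac12-O(\varepsilon))K$, and hence $M\ge1/(4\varepsilon)$. Also $w(b_{j+1})\ge\varepsilon\varphi(b_j)/\mu_k$. Therefore
$$W_0:=Mw(b_{j+1})\ge\Big(\frac12-O(\varepsilon)\Big)\frac{\varepsilon K}{\mu_k}.\tag{12}$$
For a low arm, $\varepsilon/(2D)\le\hat w_i\le w(b_{j+1})$. So $V_i:=W_0/\hat w_i$ lies in $[1/(4\varepsilon),C]$.

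**Fourth step: The duration of a stage of type 3.**

Put $m=\lceil n^{3/5}\rceil$. The stage repeats the following *cycle*, starting from a flat state.

1. Steer towards the target $x$ associated with the current potential. If $\Phi$ reaches $(1+\varepsilon)K$ on the way, flatten and end the stage. Otherwise, we arrive at $x+\zeta\mathbf 1$.
2. If $\zeta<n^{1/3}$, set all losses to $1$ and let $v_i=r_i-x_i-\zeta$. Stop after $m$ rounds, or as soon as some $|v_i|$ exceeds $n^{1/3}$. Call these the *neutral rounds*, and let $\tau$ be their number.
3. Flatten, and end the stage if $\Phi\ge(1+\varepsilon)K$.

During the steering, all arms stay above $z-1$, so $\varphi(r_i)\ge-o(1)$. The leaders are equal and highest, so $M\varphi(r_1)\le(1+\varepsilon)K+o(1)$ before each charge. By (8), all weights are then at most $C/\sqrt n$. A charged arm lies strictly above $z$, so its probability is at least $c$. The steering therefore costs $O(\sqrt n)$.

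During the neutral rounds, $v_i$ rises by $1$ with probability $1-p_i$ and drops by $1/p_i-1$ otherwise, so it is a martingale. Before time $\tau$, all arms lie below $b_{j+3}$, so all weights are at most $C/\sqrt n$. When $v_i>0$, we have $r_i>z$ and hence $1/p_i\le C$. When $v_i\le0$, the next value of $v_i$ is at most $1$. It follows that $\mathbb E(v_{i,\tau})_+^2\le Cm$, and
$$\mathbb E|v_{i,\tau}|=2\,\mathbb E(v_{i,\tau})_+\le C\sqrt m.$$
In particular, the flattening has expected cost $O(\sqrt n)$. Also $\mathbb P(\tau<m)\le C\sqrt m/n^{1/3}=o(1)$, so $\mathbb E\tau=(1-o(1))m$.

Before time $\tau$, the leaders lie above $b_{j+1}$, and a low arm has weight at most $\hat w_i$. Thus $1/p_i\ge V_i$ for each low arm. Put $v=\zeta+v_i$ and
$$G(t)=H(v+t)-H(v)-tH'(v).$$
Since $|v|\le2n^{1/3}$, we have $G(t)=t^2/2$ for $|t|\le V_i$. By convexity, $G(-t)/t$ is nondecreasing in $t>0$. Taking $t=1/p_i-1\ge V_i-1$, the expected increase of $H(\zeta+v_i)$ in one round is
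$$(1-p_i)\Big(G(1)+\frac{G(-t)}t\Big)\ge(1-p_i)\frac{V_i}2\ge\frac{V_i-1}2.$$

By (10), the gain $\Gamma$ of potential over the cycle is at least
$$Y=\sum_i\big[\nu_i(\zeta+v_{i,\tau})+\kappa_iH(\zeta+v_{i,\tau})\big].$$
The linear terms have nonnegative expectation. From (11) and (12), we obtain
$$\mathbb EY\ge\frac{\mathbb E\tau}2\sum_{i\text{ low}}\kappa_i(V_i-1)\ge\gamma:=(1-C_0\varepsilon)\,\frac{m\,\varepsilon^2K^2}{4\lambda_k\mu_k},$$
where $C_0$ is an absolute constant. Note that $\gamma$ is of order $n^{-2/5}$.

At time $\tau$, we have $r_i\le x_i+2n^{1/3}+1$. So (8) and (10) give $Y\le b:=Cn^{-1/6}$. Since $\Gamma\ge0$, the variable $X=\min(\Gamma,b)$ lies in $[0,b]$, and $X\ge Y$ gives $\mathbb EX\ge\gamma$. If instead $\zeta\ge n^{1/3}$, then $\Gamma\ge\zeta w(y)\ge cn^{-1/6}\ge\gamma$, and the same conclusion holds. Set $X=\gamma$ for cycles that are interrupted in item 1 or that come after the end of the stage.

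Allow at most $Q=\lceil(1+2\varepsilon)\varepsilon K/\gamma\rceil$ cycles. By the Chernoff bound, their variables $X$ add up to at least $\varepsilon K$ with probability $1-e^{-c/b}=1-o(1)$. In that event the stage reaches its goal. If it fails, the adversary plays zero losses forever. The charges of the stage have expected total cost $O(Q\sqrt n)=O(n^{9/10})$, and the number of neutral rounds is at most
$$Qm\le(4+O(\varepsilon))\frac{\lambda_k\mu_k}{\varepsilon K}+m.\tag{13}$$

**Fifth step: Conclusion.**

Each index $k$ is used by at most one stage of type 3, and such an index has $\lambda_k\ge c\sqrt n$. So there are at most $C$ of these stages, and all succeed with probability $1-o(1)$. Apply Lemma 8, with $U$ the largest $k$ such that $b_{k+k_2+1}\le T$. For large $K$, we have $\varepsilon(k_2-k_1)\ge(1-\varepsilon)\log K$. By (13), the total number of neutral rounds is at most
$$(1+O(\varepsilon))\frac{T^2}{K\log K}+o(n)\le(1-\varepsilon)n.$$

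When the stages stop, the state is flat and $\varphi(T)\le K\varphi(L)/2$. If $L<(1-\varepsilon)T$, define $z$ by $\varphi(z)=\varphi(L)/2$. Steer towards $((1-\varepsilon)T,z,\dots,z)$, whose potential is at most $K\varphi(L)$, and stop as soon as $r_1\ge(1-\varepsilon)T$. Until then, all weights are at most $\varphi(T)/(\varepsilon T)\le K\varphi(L)/(2\varepsilon T)$. By (6), a charged arm has weight at least $\varphi(L)/(4D)$. So this last phase costs $O(\sqrt n)$. From then on, the adversary plays zero losses.

All charges together have expected duration at most $2\varepsilon^2n+o(n)\le3\varepsilon^2n$. By Markov's inequality, they last more than $\varepsilon n$ rounds with probability at most $3\varepsilon$. Thus, with probability at least $1-4\varepsilon$, the construction is complete by round $n$ and $r_{1,n}\ge(1-\varepsilon)T$.

Moreover, $r_1\ge-T$ at all times. Indeed, arm 1 is lowered only in four situations:

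- by a flattening, from a nonnegative value and by at most $1$;
- by the single charge of the first step, from a nonnegative value and by $K-1$;
- in Lemma 7, where $\rho\le d$;
- in a neutral round, from a nonnegative value and by at most $C$.

Hence $R_n\ge\mathbb Er_{1,n}\ge(1-9\varepsilon)T$. Taking $\varepsilon$ small in terms of $\delta$ proves the theorem. ∎

## B Proof of Theorem 4

We have $\varphi(0)=1/A$. Differentiating the definition of $\varphi$ gives
$$w=\frac{\eta\varphi^2}{\eta+\varphi},\qquad h:=\frac{w'}w=\eta-\frac{\eta^3}{(\eta+\varphi)^2}\le\frac{2\eta\varphi}{\eta+\varphi}=2\varphi-\frac{2w}\eta.$$
In particular, $w$ is positive and increasing. Let $W=\sum_iw(r_i)$ and $H=\sum_ih(r_i)$. Then $H+2W/\eta\le2\Phi$, and hence $WH\le\eta\Phi^2/2$.

We have $(\log\varphi)'\le\eta$ and $(\log w)'\le\eta$. As a function of $\varphi$, $h$ is increasing, concave and zero at zero, so $0\le(\log h)'\le(\log\varphi)'\le\eta$. Therefore $w'=wh$ is increasing and $w'(x+1)\le e^{2\eta}w'(x)$.

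Write $\Phi_t=\Phi(r_t)$. By Lemma 2 and Taylor's formula, conditionally on the past,
$$\mathbb E[\Phi_t-\Phi_{t-1}]\le\frac{e^{2\eta}}2\sum_i\frac{w'(r_{i,t-1})}{p_{i,t}}=\frac{e^{2\eta}}2WH\le\mu\,\Phi_{t-1}^2,\qquad\mu=\frac{e^{2\eta}\eta}4.$$
Also $K/A\le\Phi_{t-1}\le\Phi_t\le e^\eta\Phi_{t-1}$. So $X_t=1/\Phi_{t-1}-1/\Phi_t$ lies in $[0,\eta A/K]$ and has conditional mean at most $\mu$.

Put $\delta=1/\log K$, so that $A/K=(1+2\delta)n\mu$. By the Chernoff bound, $\sum_tX_t\le(1+\delta)n\mu$ outside an event of probability at most $e^{-\delta^2/(9\eta)}\le9\eta/\delta^2$. When this inequality holds, $1/\Phi_n\ge\delta n\mu\ge\delta A/(3K)$, and so
$$r_{i,n}\le A+\frac1\eta\log\big(A\varphi(r_{i,n})\big)\le A+\frac{\log(3K/\delta)}\eta.$$
Since $r_{i,n}\le n$ always,
$$R_n\le A+\frac{\log(3K\log K)}\eta+9n\eta\log^2K.$$
As $K\to\infty$, uniformly in $n\ge K$, each of the first two terms is $(\frac12+o(1))\sqrt{nK\log K}$. The third equals $\frac{18\log^2K}K\sqrt{nK\log K}$. ∎

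## C Proof of Theorem 5

We prove a general bound and then tune it.

**Lemma 9** *Let $K/B<\theta\le\rho\le2/5$, and let $u>0$ satisfy $(e^u-1)/u\le\rho(1-\theta)/\theta$. Then the policy of Fig. 2 satisfies*
$$R_n\le B+n\rho+n\exp\Big(-\frac{u(\theta-K/B)}{(1+\theta)\theta^2}\Big).$$

**Proof:** Put $x_{i,t}=B+\rho t-r_{i,t}$ and $\Psi_t=\sum_i1/x_{i,t}$. Let $\tau$ be the first time at which $\Psi_t>\theta$.

Consider a round $t\le\tau$. Write $x_i$ and $x_i'=x_i+d_i$ for the values before and after it, where $d_i=\rho-\Delta_i\ge-(1-\rho)$. By induction, $x_i\ge1/\theta>1$ and $x_i'\ge(1-\theta)x_i>0$. Thus $p_i=x_i^{-2}/Z$, with $Z=\sum_ix_i^{-2}\le\theta^2$.

We use the identity $1/x'-1/x=-d/x^2+d^2/(x^2x')$. By (2), $\sum_ip_id_i=\rho$. Therefore
$$\Psi_t-\Psi_{t-1}=Z(\xi-\rho),\qquad\xi=\sum_i\frac{p_id_i^2}{x_i'}\ge0.$$
By (2) again, $\mathbb Ed_i^2\le\rho^2+2\rho+1/p_i-1\le1/p_i$, so $\mathbb E\xi\le\theta/(1-\theta)$. Moreover,
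$$\frac1{x_i'}-\frac1{x_i}\le\frac{1-\rho}{(1-\theta)x_i^2},\qquad\text{so}\qquad\xi\le\rho+\frac{1-\rho}{1-\theta}\le1+\theta.$$

Take $\lambda=u/((1+\theta)\theta^2)$. Then $\lambda Z\xi\in[0,u]$, and (5) gives
$$\mathbb Ee^{\lambda Z\xi}\le\exp\Big(\lambda Z\,\frac\theta{1-\theta}\,\frac{e^u-1}u\Big)\le e^{\lambda Z\rho}.$$
Hence $\exp(\lambda\Psi_{t\wedge\tau})$ is a supermartingale, and $\mathbb P(\tau\le n)\le e^{-\lambda(\theta-K/B)}$. If $\tau>n$, then $r_{i,n}<B+n\rho$ for all $i$. Otherwise, $r_{i,n}\le n$. ∎

Put $\alpha=\sqrt{K/n}$. For the first claim, we may assume that $\alpha\le1/5$, since otherwise $R_n\le n\le5\sqrt{nK}$. Take $\theta=\alpha$ and $u=0.84$. Then $(e^u-1)/u\le1.6\le\rho(1-\theta)/\theta$, and Lemma 9 gives
$$R_n\le4\sqrt{nK}+ne^{-0.35/\alpha}\le5\sqrt{nK},$$
because $e^{-0.35/\alpha}\le\alpha$ for $\alpha\le1/5$.

For the second claim, take $u=\alpha^{1/3}$ and $\theta=(1+u)\alpha$, and note that $\rho=(1+3u)\alpha$. For small $\alpha$,
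$$\frac{e^u-1}u\le1+u\le\frac{(1+3u)(1-\theta)}{1+u},$$
so Lemma 9 applies. It gives $R_n\le(2+3u)\sqrt{nK}+n\exp(-\alpha^{-1/3}/2)=(2+o(1))\sqrt{nK}$. ∎
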